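\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{Continuous-Time Linear Programs with Analytic Data Have Optimal Solutions with Countably Many Breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the form of the optimal solutions of Bellman's continuous-time linear programs. The data are analytic in time, and the kernel is constant or, more generally, separable. No constraint qualification, rank condition or nondegeneracy condition is imposed. It is proved that, whenever an optimal solution exists, there is one that is analytic outside a countable compact set. The order to which the points of this set accumulate is bounded by a polynomial in the dimensions of the problem. No bound independent of the dimensions is possible: for every $r$, a bottleneck problem with constant nonnegative integer coefficients is constructed in which the breakpoints of every optimal solution accumulate to order $r$. Since Lagrange multipliers need not exist, the proof works with asymptotic Karush-Kuhn-Tucker multipliers and their local limits.

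\textbf{Keywords:} Continuous-time programming, Bottleneck problems, Asymptotic optimality conditions, Regularity of solutions, Chattering.
\end{abstract}

\section{Introduction}

Continuous-time linear programming began with Bellman's bottleneck problems \cite{bellman}, in which the activities available at a given time are limited by the accumulated output of earlier activities. Tyndall \cite{tyndall} and Levinson \cite{levinson} established existence and duality theorems in $L^\infty$ under sign conditions on the data. These theorems give solutions that are merely measurable.

Methods of solution need more. A continuous-time simplex method, such as the one studied by Perold \cite{perold}, describes a solution as a succession of arcs on which the active constraints do not change. It is a classical question whether optimal solutions admit such a description; see \cite{AN,perold,pullan}. The question was answered for the \emph{separated} problems of Anderson et al.\ \cite{ANP}, in which no constraint involves both the present activity and its past. For that class, Pullan \cite{pullan} proved that piecewise analytic costs and right-hand sides, with constant matrices and a bounded feasible set, yield a piecewise analytic optimal solution. Finite algorithms were later given by Weiss \cite{weiss} and by Shindin and Weiss \cite{SW}. These results do not cover Bellman's problem.

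The difficulty is that Bellman's formulation contains linear control problems with any number of mixed and pure state constraints, of any order. Such constraints can produce infinitely many junctions, as Robbins \cite{robbins} discovered, and Lagrange multipliers may fail to exist. The general regularity theorems of control theory concern systems without state constraints. For analytic systems, Sussmann \cite{sussmann} obtained controls that are analytic on an open dense set, whose complement is not shown to have measure zero. For generic single-input systems, Boarotto and Sigalotti \cite{BS} proved that the singular times of a time-optimal control are countable and accumulate to finite order.

Recently, do Monte, Moreira and de Oliveira \cite{source} introduced asymptotic Karush-Kuhn-Tucker (AKKT) conditions for continuous-time programs with pointwise constraints. Their conditions use sequences of multipliers in $L^\infty$ and are designed for problems with no constraint qualification. They follow the finite-dimensional theory of Andreani et al.\ \cite{AHM} and its Banach space version by B\"orgens et al.\ \cite{BKMW}. In \cite{source}, such sequences serve to terminate a numerical method. Here they are used to obtain exact information about solutions.

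This work has two aims. The first is to answer the structural question with no regularity assumption on the constraints. We show that the time horizon splits into countably many open arcs and a countable compact remainder. On each arc, every constraint is either active for all optimal solutions or inactive for one of them. We deduce that some optimal solution is analytic outside a countable compact set of Cantor--Bendixson height at most $m(\mu+4)^2$, where $m$ is the number of constraints and $\mu$ is the number of terms in the kernel (Theorem \ref{main}). The second aim is to show that a conclusion of this form cannot be avoided. Arbitrarily large finite heights are needed, even with constant coefficients satisfying Tyndall's sign conditions (Theorem \ref{sharp}).

The argument can be summarized as follows. If breakpoints accumulate to high order, the state returns repeatedly to a family of subspaces. Averaging between returns produces an analytic trajectory inside this family, and leads to bounds that allow passage to the limit in an AKKT sequence. The limiting adjoint returns to a family of subspaces as well, which produces an analytic adjoint trajectory. Following the first trajectory forward and the second backward gives two incompatible signs for the same number. The principle that each order of accumulation imposes a new relation appears in \cite{BS}. The elimination of constraints that are always active is in the spirit of facial reduction \cite{BW}.

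Section \ref{prelim} states the problem and collects elementary tools. Section \ref{akkt} constructs AKKT sequences and studies their limits. Section \ref{structure} proves the main results. Section \ref{appl} gives consequences and the examples, and Section \ref{concl} records what remains open.

\section{Preliminaries}\label{prelim}

We consider the problem
$$
\begin{array}{ll}
\mbox{minimize} & P(x)=\displaystyle\int_0^T f(t)\cdot x(t)\,dt\\[2mm]
\mbox{subject to} & B(t)x(t)\le c(t)+\displaystyle\int_0^t K(t,\tau)x(\tau)\,d\tau~\mbox{ a.e. }t\in[0,T],\\[2mm]
& x\in L^\infty([0,T];\R^n).
\end{array}
\eqno{\text{(CLP)}}
$$
The constraints are indexed by $J=\{1,\dots,m\}$, with $m\ge1$. Sign constraints are counted among them, and an equality is written as two inequalities. A function is called analytic on a compact interval if it is real analytic on a neighborhood of it. The hypotheses are:
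\begin{itemize}
\item[(H1)] $f$, $c$ and $B$ are analytic on $[0,T]$;
\item[(H2)] $K(t,\tau)=K_1(t)K_2(\tau)$, where $K_1$ and $K_2$ are analytic on $[0,T]$, of sizes $m\times\mu$ and $\mu\times n$.
\end{itemize}
Bellman's constant kernels satisfy (H2) with $\mu\le n$. Polynomial kernels also satisfy it.

It is convenient to use state variables. A \emph{system} on a compact interval $I$ is given by
\begin{equation}\label{sys}
\dot y=F(t)y+G(t)x,\qquad s=C(t)y+D(t)x,
\end{equation}
with analytic matrices, state $y\in\R^d$ and slack $s\in\R^m$. A \emph{process} $z=(y,x)$ on a subinterval is a solution with $x\in L^\infty$. It is \emph{admissible} if $s\ge0$ a.e. Bars and superscripts on $z$ are inherited by $y$, $x$ and $s$. The feasible solutions of (CLP) are the admissible processes starting at $(1,0,0)$ of the system with $d=\mu+2$ and
\begin{equation}\label{embed}
y(t)=\Big(1,\int_0^t f\cdot x\,d\tau,\int_0^tK_2x\,d\tau\Big),\qquad C=(c,0,K_1),\qquad D=-B.
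\end{equation}

An \emph{adjoint pair} is an analytic solution $(q,\nu)$ of
$$
\dot q=-F^\top q+C^\top\nu,\qquad G^\top q=D^\top\nu .
$$
For every process and every adjoint pair,
\begin{equation}\label{pairing}
\frac{d}{dt}(q\cdot y)=\nu\cdot s\quad\mbox{a.e.}
\end{equation}
We denote by $\mathcal N$ the space of functions $q$ such that $(q,0)$ is an adjoint pair on $I$, and by $\mathcal N(t)$ the space of their values at $t$. By analyticity, such a pair on a subinterval extends to all of $I$.

\begin{definition}
For a subset $E$ of a Euclidean space, let $E^{(0)}=E$, and let $E^{(r+1)}$ be the set of non-isolated points of $E^{(r)}$. The (Cantor--Bendixson) height $\hgt E$ is the least $r$ with $E^{(r)}=\emptyset$, and is infinite if there is no such $r$.
\end{definition}

Thus a nonempty finite set has height $1$, and $\{0,1,1/2,1/3,\dots\}$ has height $2$.

\begin{lemma}\label{height}
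A set has height at most $r$ if and only if it is a union of $r$ discrete sets. Hence height is monotone and subadditive, and sets of finite height are countable. If $E$ is a union of relatively open subsets, or a finite union of relatively closed subsets, each of height at most $r$, then $\hgt E\le r$.
\end{lemma}

\begin{proof}
The sets $E^{(i)}\setminus E^{(i+1)}$ are discrete. Conversely, let $E$ be a union of $r$ discrete sets and $t\in E$. A punctured neighborhood of $t$ misses one of them, so by induction it misses $E^{(r-1)}$. Thus $t\notin E^{(r)}$. The last assertion holds because passing to the non-isolated points is a local operation that commutes with finite unions of relatively closed sets.
\end{proof}

A \emph{bundle} over $I$ is a family of subspaces $W(t)$ such that the orthogonal projector $\Pi_W(t)$ onto $W(t)^\perp$ is analytic. Every bundle has an analytic frame. The kernel and the image of an analytic matrix coincide with bundles outside a finite set of times. These facts follow from the analytic diagonalization of symmetric analytic matrices \cite[Ch.~II, \S6]{kato}.

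A vector $w'$ is \emph{tangent} to $W$ at $(t,w)$, where $w\in W(t)$, if
$$
\dot\Pi_W(t)w+\Pi_W(t)w'=0.
$$
If $U$ is a frame of $W$ and $w=U\omega$, this means that $w'-\dot U\omega\in W(t)$. Consequently, an affine differential equation whose right-hand side is tangent to $W$ can be solved inside $W$.

\begin{lemma}\label{feedback}
Let $W$ be a nonzero bundle, let $\Theta$ and $\Psi$ be analytic matrices, and let $\lambda_j(t,w,\xi)$, $j\in J$, be linear forms in $(w,\xi)$ with analytic coefficients. There are a finite set $Z$ and finitely many bundles $W_i\subset W$ of smaller dimension with the following property. Call $(t_0,w_0)$ generic if $t_0\notin Z$ and $w_0\in W(t_0)\setminus\bigcup_iW_i(t_0)$. If $(t_0,w_0)$ is generic and $\Theta(t_0)\xi_0=\Psi(t_0)w_0$, then there is an analytic matrix $L(t)$, defined near $t_0$, such that $L(t_0)w_0=\xi_0$ and, for all $w\in W(t)$,
$$
\Theta(t)L(t)w=\Psi(t)w,\qquad \lambda_j(t,w,L(t)w)=0~\mbox{ whenever }~\lambda_j(t_0,w_0,\xi_0)=0 .
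$$
\end{lemma}

\begin{proof}
For $A\subset J$, let
$$
Q_A(t)=\{(w,\xi):w\in W(t),~\Theta(t)\xi=\Psi(t)w,~\lambda_j(t,w,\xi)=0,~j\in A\}.
$$
Outside a finite set $Z$, all the $Q_A$ and their projections to the first factor are bundles. Let the $W_i$ be the zero bundle and those projections that differ from $W$.

Given $(t_0,w_0,\xi_0)$, take $A=\{j:\lambda_j(t_0,w_0,\xi_0)=0\}$. By genericity, $Q_A$ projects onto $W$ near $t_0$. Complete $w_0$ to a basis of $W(t_0)$ and lift this basis to $Q_A(t_0)$, with $w_0$ lifted to $(w_0,\xi_0)$. Extend the lifts to analytic sections of $Q_A$. Near $t_0$ they span the graph of the required map on $W(t)$. Set $L(t)=0$ on $W(t)^\perp$.
\end{proof}

We use this lemma in two ways. The \emph{primal generic} points of a bundle $W$ are those obtained from $\lambda_j=(Cw+D\xi)_j$ and the relation
\begin{equation}\label{ptan}
\dot\Pi_Ww+\Pi_W(Fw+G\xi)=0.
\end{equation}
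The \emph{dual generic} points of a bundle $V$ are those obtained, in the variables $(q,\nu)$, from $\lambda_j=\nu_j$ and the relations
\begin{equation}\label{dtan}
G^\top q=D^\top\nu,\qquad \dot\Pi_Vq+\Pi_V(-F^\top q+C^\top\nu)=0.
\end{equation}

The last lemma of this section eliminates equality constraints. It is the time-varying form of the standard invariant subspace algorithm \cite{wonham}.

\begin{lemma}\label{reduce}
For $A\subset J$ there is a finite set $Z_A$ with the following property. On each compact interval disjoint from $Z_A$ there is a system, with at most $d$ states and with slacks indexed by $J\setminus A$, whose processes $(y',x')$ on any subinterval correspond exactly to the processes of \eqref{sys} with $s_j=0$ a.e.\ for $j\in A$. The correspondence preserves the remaining slacks and has the form
$$
y=Uy',\qquad x=U_1y'+U_2x',
$$
with analytic matrices, $U$ and $U_2$ being injective.
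\end{lemma}

\begin{proof}
Let $X_0=\R^d$. Given a bundle $X_i$, let $Q_i(t)$ consist of the pairs $(y,x)$ with $y\in X_i(t)$, with $Fy+Gx$ tangent to $X_i$, and with $s_j=0$ for $j\in A$. Let $X_{i+1}\subset X_i$ be the bundle that agrees with the projection of $Q_i$ outside a finite set. By induction, a process with $s_j=0$ for $j\in A$ stays in every $X_i$ and lies a.e.\ in every $Q_i$.

The sequence stabilizes at some $X$ and $Q$. Outside a finite set $Z_A$, $Q$ is a bundle projecting onto $X$. Choose a frame $U$ of $X$, an analytic lift $y'\mapsto(Uy',U_1y')\in Q$, and a frame $U_2$ of $\{x:(0,x)\in Q\}$. By tangency,
$$
FUy'+G(U_1y'+U_2x')-\dot Uy'=U(F'y'+G'x')
$$
for analytic matrices $F'$ and $G'$, which define the new dynamics.
\end{proof}

\section{Asymptotic Multipliers and Their Limits}\label{akkt}

In this section, $\bar z$ is an admissible process of a system on $I$. We first need AKKT conditions in the spirit of \cite{source} for problems with memory. The proof is the usual quadratic penalty argument \cite{AHM,BKMW}.

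\begin{lemma}\label{seq}
Let $[a,b]\subset I$, let $Y$ be a subspace containing $\bar y(b)$, and let $\gamma\in\R^d$. Assume that $\gamma\cdot(y(b)-\bar y(b))\ge0$ for every admissible process on $[a,b]$ with $y(a)=\bar y(a)$ and $y(b)\in Y$. Then there are nonnegative $v^k\in L^\infty([a,b];\R^m)$ and Lipschitz functions $p^k$ such that
\begin{align}
&\dot p^k=-F^\top p^k+C^\top v^k,\qquad p^k(b)-\gamma\in Y^\perp,\label{ak1}\\
&\varepsilon^k:=G^\top p^k-D^\top v^k\to0\mbox{ in }L^1,\qquad \int_a^bv^k\cdot\bar s\,dt\to0.\label{ak2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $Y^\perp$, and write $s^-=\max\{-s,0\}$. Among the processes with $y(a)=\bar y(a)$ and $|x(t)-\bar x(t)|\le1$ a.e., minimize
$$
\gamma\cdot(y(b)-\bar y(b))+\frac k2|\Pi y(b)|^2+\frac k2\int_a^b|s^-|^2dt .
$$
A minimizer $z^k$ exists by convexity and weak compactness in $L^2$, and the minimum is at most zero. Every weak limit point of $\{z^k\}$ is therefore admissible and ends in $Y$. Hence $\liminf_k\gamma\cdot(y^k(b)-\bar y(b))\ge0$.

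Set $v^k=k(s^k)^-$, and solve the equation in \eqref{ak1} with $p^k(b)=\gamma+k\Pi y^k(b)$. For every process,
\begin{equation}\label{akpair}
\frac{d}{dt}(p^k\cdot y)=v^k\cdot s+\varepsilon^k\cdot x .
\end{equation}
It follows that $\varepsilon^k$ is the gradient of the penalized functional at $x^k$. Optimality over the ball gives $\|\varepsilon^k\|_1\le\int_a^b\varepsilon^k\cdot(\bar x-x^k)\,dt$. Apply \eqref{akpair} to $\bar z-z^k$, and use $v^k\cdot s^k\le0$ and $\Pi\bar y(b)=0$. We obtain
$$
\|\varepsilon^k\|_1+\int_a^bv^k\cdot\bar s\,dt\le-\gamma\cdot(y^k(b)-\bar y(b)),
$$
which implies \eqref{ak2}.
\end{proof}

\begin{definition}
A limit multiplier for $\bar z$ on $(a,b)$ is a pair $(p,v)$, where $p$ has locally bounded variation and $v$ is a nonnegative $\R^m$-valued Radon measure on $(a,b)$, such that
\begin{equation}\label{lm}
dp=-F^\top p\,dt+C^\top dv,\qquad G^\top p\,dt=D^\top dv,\qquad p\cdot\bar y\mbox{ is constant}.
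\end{equation}
\end{definition}

The last condition takes the place of complementary slackness. For every process with continuous control, the first two conditions give $d(p\cdot y)=s\cdot dv$.

\begin{lemma}\label{limit}
In Lemma \ref{seq}, assume that $\{v^k\}$ is bounded in $L^1$ on compact subsets of $(a,b)$. Then there are $q^k\in\mathcal N$ and a limit multiplier $(p,v)$ such that, along a subsequence, $p^k-q^k\to p$ pointwise on $(a,b)$.
\end{lemma}

\begin{proof}
Fix $t_1\in(a,b)$, and choose $q^k$ so that $\tilde p^k=p^k-q^k$ is orthogonal to $\mathcal N(t_1)$ at $t_1$. Suppose that $|\tilde p^k(t_1)|\to\infty$ along a subsequence. By \eqref{ak1} and \eqref{ak2}, a further subsequence of $\tilde p^k/|\tilde p^k(t_1)|$ converges locally uniformly to an element of $\mathcal N$. Its value at $t_1$ is a unit vector orthogonal to $\mathcal N(t_1)$, which is impossible.

Hence $\{\tilde p^k\}$ is locally bounded, with locally bounded variations. Helly's theorem and weak$^*$ compactness of measures give limits $p$ and $v$. The first two equations of \eqref{lm} follow from \eqref{ak1} and \eqref{ak2}. The third follows from \eqref{ak2} and from \eqref{akpair} applied to $\bar z$.
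\end{proof}

\begin{definition}
Let $W$ be a nonzero bundle over $I$. A subset $E$ of the interior of $I$ is a return set for $\bar z$ and $W$ if, for every $t\in E$,
\begin{itemize}
\item[(R1)] $(t,\bar y(t))$ is a primal generic point of $W$;
\item[(R2)] no component of $\bar s$ vanishes a.e.\ on a neighborhood of $t$.
\end{itemize}
\end{definition}

Averaging between returns produces admissible processes that never leave $W$.

\begin{lemma}\label{slide}
Let $E$ be a return set, and let $a_i<b_i$ be points of $E$ tending to $t_0\in E$. There are a compact interval $I_0$ around $t_0$, an analytic matrix $L$ on $I_0$ vanishing on $W^\perp$, a partition $J=J_0\cup J_1$ and a number $\kappa>0$ such that:
\begin{itemize}
\item[(a)] $(w,Lw)$ satisfies \eqref{ptan} and $(Cw+DLw)_j=0$ for all $w\in W(t)$ and $j\in J_0$. Thus a process with $x=Ly$ that meets $W$ stays in $W$ and has $s_j=0$ for $j\in J_0$. We call it a sliding process.
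\item[(b)] For $t\in E\cap I_0$, the sliding process $z^t$ through $(t,\bar y(t))$ has $s^t_j\ge\kappa$ on $I_0$ for $j\in J_1$.
\item[(c)] Along a subsequence, $y^{a_i}(b_i)-\bar y(b_i)=o(b_i-a_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Along a subsequence, the means of $\bar x$ over $[a_i,b_i]$ converge to some $\xi_0$. Put $w_0=\bar y(t_0)$. The means of $\bar s$ converge to $\alpha=C(t_0)w_0+D(t_0)\xi_0$, so $\alpha\ge0$. The function $\Pi_W\bar y$ vanishes at $a_i$ and $b_i$. Averaging its derivative shows that $(w_0,\xi_0)$ satisfies \eqref{ptan} at $t_0$.

Lemma \ref{feedback} now gives (a), with $J_1=\{j:\alpha_j>0\}$ and $L(t_0)w_0=\xi_0$. Assertion (b) follows by continuity after shrinking $I_0$. Finally, the mean velocities of $y^{a_i}$ and of $\bar y$ over $[a_i,b_i]$ both tend to $F(t_0)w_0+G(t_0)\xi_0$, which gives (c).
\end{proof}

The next proposition is the central step of the paper.

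\begin{proposition}\label{key}
Let $E\subset(a,b)$ be a return set, and let $(p,v)$ be a limit multiplier on $(a,b)$. If neither $p(t-)$ nor $p(t+)$ belongs to $\mathcal N(t)$ for any $t\in E$, then $\hgt E\le d+1$.
\end{proposition}

\begin{proof}
Define
$$
\hat E=\{(t,p(t-)),\,(t,p(t+)):t\in E\},\qquad \hat E(V)=\{(t,q)\in\hat E:q\in V(t)\},
$$
where $V$ is a bundle. We claim that every dual generic point $(t_0,q_0)$ of $V$ that lies in $\hat E(V)$ is isolated in $\hat E(V)$. Suppose that it is not.

\medskip\noindent\textit{Choice of intervals.}
There are points $(\tau_i,q_i)\in\hat E(V)$ tending to $(t_0,q_0)$, with $\{\tau_i\}$ strictly monotone and $|\tau_{i+1}-t_0|\le|\tau_i-t_0|/2$. Write the points with indices $i$ and $i+2$ as $(a_i,q_i')$ and $(b_i,q_i'')$, with $a_i<b_i$. Let $h_i=b_i-a_i$. Let $H_i$ be the interval with ends $a_i$ and $b_i$, each end being included or not according to the one-sided limit chosen there, so that $\int_{H_i}dp=q_i''-q_i'$.

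The interior of $H_i$ contains $\tau_{i+1}\in E$, and $H_i$ lies within distance $2h_i$ of $t_0$. Moreover $v(H_i)\to0$, because $t_0\notin H_i$.

\medskip\noindent\textit{The forward comparison.}
Apply Lemma \ref{slide} to $a_i$ and $b_i$, and pass to its subsequence. Since $y^{a_i}(a_i)=\bar y(a_i)$ and $p\cdot\bar y$ is constant,
\begin{equation}\label{forward}
q_i''\cdot\big(y^{a_i}(b_i)-\bar y(b_i)\big)=\int_{H_i}s^{a_i}\cdot dv\ge\kappa\sum_{j\in J_1}v_j(H_i)\ge0 .
\end{equation}
By Lemma \ref{slide}(c), $v_j(H_i)=o(h_i)$ for $j\in J_1$.

\medskip\noindent\textit{Averaging the multiplier.}
Write \eqref{dtan} as $\Theta(t)\nu=\Psi(t)q$. Since $q_i'\in V(a_i)$ and $q_i''\in V(b_i)$, the integral of $d(\Pi_Vp)$ over $H_i$ is zero. Together with \eqref{lm}, this gives $\int_{H_i}\Theta\,dv=\int_{H_i}\Psi p\,dt$. On $H_i$ we have $\Theta=\Theta(t_0)+O(h_i)$, and $p\to q_0$ uniformly. Since $v(H_i)\to0$, it follows that
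$$
\Theta(t_0)\frac{v(H_i)}{h_i}\to\Psi(t_0)q_0 .
$$
The components of $v(H_i)/h_i$ in $J_1$ tend to zero, and the cone generated by the other columns of $\Theta(t_0)$ is closed. Hence there is $\beta\ge0$ with $\beta_j=0$ for $j\in J_1$ and $\Theta(t_0)\beta=\Psi(t_0)q_0$.

Lemma \ref{feedback} gives an analytic matrix $L'$ with $L'(t_0)q_0=\beta$ and the following property. Through every point of $V$ over a time near $t_0$ passes an adjoint pair $(q,\nu)$ with $\nu=L'q$, and $\nu_j\equiv0$ whenever $\beta_j=0$. If $\beta=0$, the pair through $(t_0,q_0)$ shows that $q_0\in\mathcal N(t_0)$, contrary to the hypothesis. Thus $\beta\ne0$.

\medskip\noindent\textit{The backward comparison.}
Take the adjoint pair just described with $q(b_i)=q_i''$. For large $i$, $\nu_j>0$ on $[a_i,b_i]$ whenever $\beta_j>0$. Also $\nu\cdot s^{a_i}\equiv0$, because $\nu$ is supported in $J_0$ and $s^{a_i}$ in $J_1$. By \eqref{pairing}, and by (R2) at $\tau_{i+1}$,
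$$
q_i''\cdot\big(y^{a_i}(b_i)-\bar y(b_i)\big)=-\int_{a_i}^{b_i}\nu\cdot\bar s\,dt<0 .
$$
This contradicts \eqref{forward} and proves the claim.

\medskip\noindent\textit{The height.}
By hypothesis, $\hat E(0)=\emptyset$. By the claim, $\hat E(V)^{(1)}$ lies in the union of a finite set and finitely many relatively closed sets $\hat E(V_i)$ with $\dim V_i<\dim V$. Induction and Lemma \ref{height} give $\hgt\hat E(V)\le\dim V+1$. In particular, $\hgt\hat E\le d+1$.

Finally, each $t\in E^{(r)}$ lies under a point of $\hat E^{(r)}$. Indeed, assume this for $r$, and let $t\in E^{(r+1)}$. Approach $t$ from one side by points of $E^{(r)}$. Their lifts in $\hat E^{(r)}$ converge to $(t,p(t-))$ or to $(t,p(t+))$. Since $\hat E^{(r)}$ is closed in $\hat E$, this limit belongs to $\hat E^{(r+1)}$. Hence $\hgt E\le d+1$.
\end{proof}

\section{The Structure of Optimal Solutions}\label{structure}

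To apply Proposition \ref{key}, we must bound an AKKT sequence, and for this we need processes with positive slacks. A \emph{loop} on $[a,b]$ is an admissible process with $y(a)=y(b)=0$. A time is \emph{rich} if each of its neighborhoods contains an interval carrying a loop in which no component of the slack vanishes a.e.

\begin{lemma}\label{loops}
For every system on $I$ there is a finite set $Z$ such that each rich time outside $Z$ has a neighborhood $O$ with the following property. If $a<a'<b'<b$ and $[a,b]\subset O$, there is a loop on $[a,b]$ with $s_j\ge1$ a.e.\ on $[a',b']$ for all $j$.
\end{lemma}

\begin{proof}
We use induction on the number of slacks. If there are none, the zero process suffices.

Let $\mathcal M$ be the field of quotients of analytic functions on $I$. Let $\mathcal T$ be the set of $(e,\alpha)\in\mathcal M^d\times\mathcal M^m$ with this property: for every smooth $\chi$ whose support avoids a certain finite set, there are smooth $y$ and $x$, supported in the support of $\chi$, such that
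$$
\dot y-Fy-Gx=\chi e,\qquad Cy+Dx=\chi\alpha .
$$
This is a vector space over $\mathcal M$. Define
$$
\mathcal E=\{e:(e,0)\in\mathcal T\},\qquad \mathcal T_A=\{\alpha:(0,\alpha)\in\mathcal T,~\alpha_j=0,~j\in A\}\quad(A\subset J).
$$
For constant $\xi$ and for $e\in\mathcal E$,
\begin{equation}\label{closure}
(-G\xi,D\xi)\in\mathcal T,\qquad(\dot e-Fe,Ce)\in\mathcal T .
\end{equation}
For the first inclusion, take $(y,x)=(0,\chi\xi)$. For the second, subtract from $(\chi e,0)$ the pair associated with $(e,0)$ and $\dot\chi$.

Fix bases of $\mathcal T$, $\mathcal E$ and all $\mathcal T_A$. Outside a finite set $Z$, their values are independent and span spaces $\mathcal T(t)$, $\mathcal E(t)$ and $\mathcal T_A(t)$ related by the same formulas. Add to $Z$ the ends of $I$, the finite sets attached to the basis elements, and the exceptional sets of the systems obtained by deleting slacks. Let $t_0\notin Z$ be rich.

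Suppose that $\mathcal T_\emptyset(t_0)$ contains no nonzero nonnegative vector. By the theorem of the alternative, it is orthogonal to a vector $\nu_0$ with positive components. Then $(q_0,\nu_0)\in\mathcal T(t_0)^\perp$ for some $q_0$. Near $t_0$, the bundle $\mathcal T(t)^\perp$ projects onto $\mathcal E(t)^\perp$. Choose $\nu(t,q)$, analytic in $t$ and affine in $q\in\mathcal E(t)^\perp$, such that $(q,\nu(t,q))\in\mathcal T(t)^\perp$ and $\nu(t_0,q_0)=\nu_0$. By \eqref{closure}, $G^\top q=D^\top\nu$, and $-F^\top q+C^\top\nu$ is tangent to $\mathcal E^\perp$. We thus obtain an adjoint pair with $\nu>0$ near $t_0$. By \eqref{pairing}, every loop near $t_0$ has $s=0$, which contradicts richness.

Hence $\mathcal T_\emptyset(t_0)$ contains some $\alpha_0\ge0$, $\alpha_0\ne0$. Let $A$ be the set of its zero components, and extend $\alpha_0$ to a constant combination $\alpha$ of the basis of $\mathcal T_A$. Near $t_0$, $\alpha_j>0$ for $j\notin A$. The time $t_0$ is also rich for the system that retains only the slacks in $A$. If $O$ is small, induction gives a loop for that system on some $[a'',b'']\subset(a,b)$, with $s_j\ge1$ on $[a',b']$ for $j\in A$. Extend it by zero. Add the process with slack $\chi\alpha$, where $\chi\ge0$ is supported in $(a,b)$ and is sufficiently large on $[a'',b'']$. The sum is the required loop.
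\end{proof}

We can now show that a return set of large height leaves room to release all constraints at once.

\begin{proposition}\label{release}
Let $E$ be a return set for $\bar z$ and $W$ with $\hgt E>d+3$. Then there are $a<\tau<b$, with $\tau\in E$, and an admissible process on $[a,b]$ that has the same end states as $\bar z$ and whose slacks are all bounded away from zero near $\tau$.
\end{proposition}

\begin{proof}
\noindent\textit{Processes with positive slacks.}
Take $t_0\in E^{(d+3)}$. It is not isolated in $E$, so Lemma \ref{slide} provides $I_0$, $L$, $J_0$, $J_1$ and $\kappa$. For a process on a subinterval of $I_0$, put $y'=\Pi_Wy$ and $x'=x-Ly$. By Lemma \ref{slide}(a),
\begin{equation}\label{quot}
\dot y'=(\dot\Pi_W+\Pi_WF)y'+\Pi_WGx',\qquad s_j=(Cy'+Dx')_j,\quad j\in J_0 .
\end{equation}
Regard \eqref{quot} as a system with slacks indexed by $J_0$. Between two points of $E$, the process $\bar z$ gives a loop of this system. By (R2), every point of $E^{(1)}$ interior to $I_0$ is rich for it.

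The interior of $I_0$ contains infinitely many points of $E^{(d+2)}$. Choose one of them, $b$, outside the exceptional set of Lemma \ref{loops} for \eqref{quot}. It is a limit of points of $E^{(d+1)}$. All our notions are invariant under reversal of time, so we may assume that these points lie to the left of $b$. Choose $a\in E$, $a<b$, with $[a,b]$ inside the neighborhood of $b$ given by that lemma.

Let $[a',b']\subset(a,b)$, and let $x'$ be the control of the corresponding loop. For small $\delta>0$, consider the process with $y(a)=\bar y(a)$ and $x=Ly+\delta x'$. It ends in $W(b)$. Its slacks in $J_0$ are $\delta$ times those of the loop, and its slacks in $J_1$ are at least $\kappa-O(\delta)$. Thus:
\begin{itemize}
\item[($*$)] for each $[a',b']\subset(a,b)$, some admissible process on $[a,b]$ starts at $\bar y(a)$, ends in $W(b)$, and has all slacks bounded away from zero on $[a',b']$.
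\end{itemize}

Let $R$ be the convex set of points of $W(b)$ reached at time $b$ by admissible processes with $y(a)=\bar y(a)$. It suffices to prove that $\bar y(b)$ lies in the relative interior of $R$. Indeed, take $\tau\in E\cap(a,b)$ and a process $z^+$ given by ($*$) for an interval around $\tau$. Then $\bar y(b)$ is a proper convex combination of $y^+(b)$ and another point of $R$. The same combination of the corresponding processes has the required properties.

\medskip\noindent\textit{Application of the AKKT conditions.}
Suppose that $\bar y(b)$ is not in the relative interior of $R$. Then some $\gamma$ is nonnegative on $R-\bar y(b)$ and satisfies $\gamma\cdot w_b>0$ for some $w_b\in R-\bar y(b)$. Apply Lemma \ref{seq} with $Y=W(b)$.

Let $t'\in[a,b)$, and let $z$ be a process on $[t',b]$ with $y(t')=\bar y(t')$ and $y(b)\in W(b)$. Applying \eqref{akpair} to $z-\bar z$ gives
\begin{equation}\label{mass}
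\int_{t'}^bv^k\cdot s\,dt\to\gamma\cdot(y(b)-\bar y(b)).
\end{equation}
By ($*$), $\{v^k\}$ is bounded in $L^1$ on compact subsets of $(a,b)$. Let $(p,v)$ be the limit multiplier of Lemma \ref{limit}, and pass to the corresponding subsequence.

\medskip\noindent\textit{The limit is nontrivial near $b$.}
Let $w(t)$ be the state of the sliding process with $w(b)=w_b$. For $q\in\mathcal N$, the quantity $q\cdot y$ is constant along every process. Since $w_b$ is the difference of the end states of two processes with the same initial state, $q(b)\cdot w_b=0$. Hence $w(t)\perp\mathcal N(t)$ for all $t$, and $p^k(t)\cdot w(t)\to p(t)\cdot w(t)$.

The slack of this sliding process is supported in $J_1$, and its components are bounded in absolute value by some $M$. Let $t'\in E\cap(a,b)$ and $t'\le t<b$. By \eqref{akpair} and Lemma \ref{slide}(b),
$$
|\gamma\cdot w_b-p^k(t)\cdot w(t)|\le\frac M\kappa\int_{t'}^bv^k\cdot s^{t'}\,d\theta+o(1)\qquad(k\to\infty).
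$$
Using \eqref{mass}, we obtain
$$
|\gamma\cdot w_b-p(t)\cdot w(t)|\le\frac M\kappa\,\gamma\cdot\big(y^{t'}(b)-\bar y(b)\big).
$$
The right-hand side tends to zero as $t'\uparrow b$ in $E$. Therefore $p(t)\cdot w(t)\to\gamma\cdot w_b>0$ as $t\uparrow b$. On some interval $(b_0,b)$ we thus have $p(t\pm)\notin\mathcal N(t)$. Proposition \ref{key} gives $E^{(d+1)}\cap(b_0,b)=\emptyset$, contrary to the choice of $b$.
\end{proof}

Consider now a system on $[0,T]$ with $m\ge1$ slacks, and a closed convex set $\Gamma\subset\R^{2d}$. Let $\mathcal S$ be the set of admissible processes with $(y(0),y(T))\in\Gamma$. We assume that
\begin{itemize}
\item[(H3)] $\mathcal S$ is nonempty, and the first state coordinate of each of its elements is identically $1$.
\end{itemize}
The second requirement can always be met by adding a state. By \eqref{embed}, the set of optimal solutions of (CLP), if nonempty, is such a set $\mathcal S$.

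\begin{definition}
The constraint $j$ is tight on an open interval if $s_j=0$ a.e.\ there for every $z\in\mathcal S$. It is loose on the interval if $s_j$ has a positive essential infimum there for some $z\in\mathcal S$. A time in $(0,T)$ is regular if, on some interval around it, every constraint is tight or loose. The compact set of all other times in $[0,T]$ is denoted by $\Sigma$.
\end{definition}

By connectedness, each constraint keeps the same status along a component of $[0,T]\setminus\Sigma$. These components are the arcs mentioned in the Introduction.

\begin{theorem}\label{partition}
Assume (H3). Then:
\begin{itemize}
\item[(a)] $\Sigma$ is countable, and $\hgt\Sigma<m(d+2)^2$;
\item[(b)] some process in $\mathcal S$ is analytic outside a countable compact set $S$ with $\hgt S\le m(d+2)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent\textit{A central process.}
For each $j$ and each open interval with rational ends, choose a process in $\mathcal S$ showing that $j$ is not tight there, and one showing that $j$ is loose there, whenever these exist. Add one arbitrary element of $\mathcal S$ to this countable family. Let $\bar z$ be a convex combination of the family with positive weights, chosen so that the series converges in $L^\infty$. Then $\bar z\in\mathcal S$. Its slack $\bar s_j$ vanishes a.e.\ on an open interval only if $j$ is tight there, and is locally bounded away from zero wherever $j$ is loose.

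\medskip\noindent\textit{Proof of (a).}
Let $Z$ consist of $0$, $T$ and the sets $Z_A$ of Lemma \ref{reduce}. Let $A(t)$ be the set of constraints that are tight on some interval around $t$, and put
$$
\Sigma_A=\{t\in\Sigma\setminus Z:A(t)=A\}.
$$
Clearly $\Sigma_J=\emptyset$. Around a given point of $\Sigma_A$, choose a compact interval $I$ disjoint from $Z$ on whose interior all constraints of $A$ are tight. On $I$ we pass to the system of Lemma \ref{reduce}. The state $\bar y$ does not vanish, by (H3), and (R2) holds at the points of $\Sigma_A$.

For a bundle $W$ over $I$, let $\Sigma_A(W)$ be the set of $t\in\Sigma_A$ interior to $I$ with $\bar y(t)\in W(t)$. It is empty if $W=0$. Otherwise, those of its points for which $(t,\bar y(t))$ is primal generic form a return set $E$. We have $\hgt E\le d+3$. If not, we could insert the process of Proposition \ref{release} into $\bar z$. The result would belong to $\mathcal S$ and show that all constraints outside $A$ are loose near some $\tau\in E$. Then $\tau$ would be regular, a contradiction.

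The rest of $\Sigma_A(W)$ is the union of a finite set and finitely many relatively closed sets $\Sigma_A(W_i)$ with $\dim W_i<\dim W$. Induction and Lemma \ref{height} give
$$
\hgt\Sigma_A(W)\le(d+3)\dim W+1 .
$$
Taking for $W$ the whole state space, we conclude that $\hgt\Sigma_A\le d^2+3d+1$.

Since $A(t')\supset A(t)$ for $t'$ near $t$, the sets $\Sigma_A$ with a given cardinality $|A|$ are relatively open in their union. Summing over the cardinalities $0,\dots,m-1$ yields
\begin{equation}\label{total}
\hgt(\Sigma\cup Z)\le m(d^2+3d+1)+1<m(d+2)^2 .
\end{equation}

\medskip\noindent\textit{Proof of (b).}
Divide each component of $[0,T]\setminus(\Sigma\cup Z)$ into compact pieces by a doubly infinite increasing sequence tending to its two ends. Let $S$ be the union of $\Sigma\cup Z$ and all division points. It is compact, and the division points form a discrete set. By \eqref{total}, $\hgt S\le m(d+2)^2$.

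On a piece $I$, eliminate the tight constraints by Lemma \ref{reduce}. Then $\bar z$ becomes a process $(\bar y',\bar x')$ whose slacks are all at least some $\epsilon>0$. Define
$$
x'_\delta(t)=\int_I\rho_\delta(t,\tau)\bar x'(\tau)\,d\tau,\qquad
\rho_\delta(t,\tau)=\frac{e^{-(t-\tau)^2/\delta}}{\int_Ie^{-(t-\theta)^2/\delta}\,d\theta}.
$$
These controls are analytic, uniformly bounded, and converge to $\bar x'$ in $L^1$ as $\delta\downarrow0$. The corresponding states $y'_\delta$, with the same initial value as $\bar y'$, converge uniformly. Hence, for continuous matrices $M_1$ and $M_2$,
$$
(M_1y'_\delta+M_2x'_\delta)(t)-\int_I\rho_\delta(t,\tau)(M_1\bar y'+M_2\bar x')(\tau)\,d\tau\to0\quad\mbox{uniformly on }I .
$$
In particular, the slacks are at least $\epsilon-o(1)$, and the control in the original variables is bounded by $\|\bar x\|_\infty+o(1)$.

The error in the final state tends to zero and lies in the space reachable from zero by unconstrained controls. Since polynomials are dense in $L^1$, this space is spanned by the end states of finitely many polynomial controls. The error can therefore be removed by a polynomial correction that tends to zero uniformly. For small $\delta$ we obtain an analytic admissible process on $I$, with the same end states as $\bar z$ and with $|x|\le\|\bar x\|_\infty+1$.

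The pieces cover $[0,T]$ up to a countable set, so these controls define some $x\in L^\infty$. Let $y$ be its state with $y(0)=\bar y(0)$, and let $\Phi$ be a fundamental matrix of $F$. The integral of $\Phi^{-1}G(x-\bar x)$ over each piece is zero. Hence $y=\bar y$ on $S$, and on each piece $(y,x)$ is the process constructed there. Thus $(y,x)\in\mathcal S$.
\end{proof}

\begin{theorem}\label{main}
Assume (H1)--(H2). For every feasible solution of (CLP), there is a feasible solution with the same cost that is analytic outside a countable compact set $S\subset[0,T]$ with
$$
\hgt S\le m(\mu+4)^2 .
$$
In particular, if (CLP) has an optimal solution, it has one of this form.
\end{theorem}

\begin{proof}
Apply Theorem \ref{partition}(b) to the system \eqref{embed}, for which $d=\mu+2$. Take for $\Gamma$ the pair of end states of the given solution.
\end{proof}

Since the end states are preserved, piecewise analytic data can be treated one closed piece at a time, with the same bound.

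\section{Applications and Examples}\label{appl}

\begin{corollary}
Assume (H1)--(H2).
\begin{itemize}
\item[(a)] If the optimal solution of (CLP) is unique, then, after modification on a null set, it is analytic outside a countable compact set. In particular, it is Riemann integrable.
\item[(b)] If an optimal solution has a KKT multiplier in $L^\infty$, then it has one that is analytic outside a countable compact set of finite height.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is immediate. For (b), a KKT multiplier is a solution of
$$
v(t)\ge0,\qquad f(t)+B(t)^\top v(t)=\int_t^TK(\tau,t)^\top v(\tau)\,d\tau
$$
with $\int_0^Tv\cdot s\,dt=0$. In reversed time, the displayed constraints have the form of those of (CLP). They imply $\int_0^Tv\cdot s\,dt=\int_0^Tc\cdot v\,dt+P(x)$. It remains to apply Theorem \ref{main} with the cost $\int_0^Tc\cdot v\,dt$.
\end{proof}

Theorem \ref{partition} also applies to linear control systems with analytic coefficients and finitely many linear mixed or pure state constraints. Any transfer between two states that is possible with a bounded control is possible, in the same time, with a control that is analytic outside a countable compact set of finite height. This includes minimum-time transfers.

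The following example shows that analyticity cannot be replaced by smoothness.

\begin{example}
Let $f\in C^\infty([0,1])$ vanish on a Cantor set of positive measure and take both signs in each of its gaps. Every minimizer of $\int_0^1fx\,dt$ subject to $0\le x\le1$ takes each of the values $0$ and $1$ on a set of positive measure in each gap. It is therefore essentially discontinuous at every point of the Cantor set.
\end{example}

Finally, we show that the height must be allowed to grow with the dimensions, even in the class for which Tyndall \cite{tyndall} proved strong duality.

\begin{theorem}\label{sharp}
For every $r\ge1$ there is a bottleneck problem
$$
\begin{array}{ll}
\mbox{maximize} & \displaystyle\int_0^1\big(x_1(t)+\dots+x_n(t)\big)\,dt\\[2mm]
\mbox{subject to} & Bx(t)\le c+K\displaystyle\int_0^tx(\tau)\,d\tau,\quad x(t)\ge0~\mbox{ a.e. }t\in[0,1],
\end{array}
$$
with $n=22r+1$, constant nonnegative integer matrices $B$ and $K$, no zero column in $B$, and a positive integer vector $c$, with the following property. Optimal solutions exist, and if one of them is continuous outside a closed set $S$, then $\hgt S>r$.
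\end{theorem}

\begin{proof}
\noindent\textit{A forced switching sequence.}
Let $0<T\le1$, $t_i=T(1-2^{-i})$ and $h_i=t_{i+1}-t_i=(T-t_i)/2$. Consider functions $u,\alpha,\beta$ with values in $\R^3$, whose components are indexed by $0,1,2$ modulo $3$, subject to
\begin{equation}\label{clock}
\begin{gathered}
u\ge0,\quad u_0+u_1+u_2=1,\quad \alpha\ge0,\quad \dot\alpha=\beta,\quad \dot\beta_j=u_j-6u_{j+1}+8u_{j+2},\\
\alpha(0)=(0,T^2,T^2/2),\qquad\beta(0)=(0,-4T,T).
\end{gathered}
\end{equation}
We claim that there is exactly one solution on $[0,T]$, and that it has $u_i=1$ a.e.\ on $[t_i,t_{i+1}]$. Write $h=h_i$, and suppose that at time $t_i$
\begin{equation}\label{ind}
(\alpha_i,\beta_i)=(0,0),\quad(\alpha_{i-1},\beta_{i-1})=(2h^2,2h),\quad(\alpha_{i-2},\beta_{i-2})=(4h^2,-8h).
\end{equation}
This holds for $i=0$. Then
$$
0\le\alpha_{i-2}(t_{i+1})=-\int_{t_i}^{t_{i+1}}(t_{i+1}-t)(7u_{i-2}+14u_{i-1})\,dt,
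$$
which forces $u_i=1$. With $\tau=t-t_i$, this control gives
$$
\alpha_i=\tau^2/2,\qquad\alpha_{i-1}=2h^2+2h\tau-3\tau^2,\qquad\alpha_{i-2}=4(h-\tau)^2 .
$$
These functions are nonnegative on $[0,h]$ and yield \eqref{ind} at $t_{i+1}$, with $h/2$ in place of $h$. The claim follows.

\medskip\noindent\textit{Nesting.}
We construct rational polytopes $Q_r\subset\R^{11r}\times\R^{11r}$ and rational polynomials $\pi_r(T)=T\omega_r+T^2\omega_r'$ with two properties, valid for every $T\in(0,1]$. First, the inclusion
\begin{equation}\label{incl}
(y,\dot y)\in Q_r\mbox{ a.e.\ on }[0,T],\qquad y(0)=\pi_r(T)
\end{equation}
has a Lipschitz solution. Second, if the derivative of a solution is continuous outside a closed set $S$ containing $T$, then $T\in S^{(r)}$. The case $r=0$ is trivial.

To pass from $r$ to $r+1$, adjoin to $y$ eleven states: a primitive of $u$ starting at zero, the states $\alpha$ and $\beta$ of \eqref{clock}, and $\theta_1=T-t$, $\theta_2=(T-t)^2$. The last two are generated by $\dot\theta_1=-1$ and $\dot\theta_2=-2\theta_1$. Start $y$ at $\pi_r(T/2)$. Besides \eqref{clock}, impose
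$$
g(y,\dot y)\le M(1-u_0),\qquad
\big|y-\tfrac12\theta_1\omega_r-\tfrac14\theta_2\omega_r'\big|_\infty\le M(1-u_2),
$$
where $g\le0$ runs over the affine inequalities defining $Q_r$. Also bound all states and their derivatives by the integer $M$. This defines $Q_{r+1}$ and $\pi_{r+1}$.

For $i\equiv2$, every solution has $y(t)=\pi_r((T-t)/2)$ on $[t_i,t_{i+1}]$. For $i\equiv0$, it therefore has $y(t_i)=\pi_r(h_i)$, and on $[t_i,t_{i+1}]$ it solves a translate of \eqref{incl} with horizon $h_i$. Since $u$ jumps at $t_{i+1}$, this point belongs to $S$, and hence to $S^{(r)}$ by induction. Letting $i\to\infty$ gives $T\in S^{(r+1)}$. Note that here $T\in S$ holds automatically.

For existence, choose $y$ as just described on the intervals with $i\equiv0$ or $i\equiv2$, and interpolate linearly on the others. We have $|y|=O(h_i)$ on the $i$th interval, uniformly in $i$ and $T$. All derivatives are therefore uniformly bounded, and all constraints hold if $M$ is large enough.

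\medskip\noindent\textit{Passage to Bellman's form.}
Take $T=1$ and $d=11r$, and let the integer $M$ bound the coordinates of $Q_r$. Use the nonnegative variables $x=(\xi,\xi',\zeta)\in\R^{2d+1}$, put $\sigma=\sum_j(\xi_j+\xi_j')$, and impose
\begin{equation}\label{base}
\xi_j(t)+\xi_j'(t)\le1\quad(j=1,\dots,d),\qquad\zeta(t)\le1+\int_0^t\sigma\,d\tau .
\end{equation}
The objective is then at most $1+3d/2$, with equality exactly when all of \eqref{base} hold with equality a.e.

Substitute $\dot y=M(\xi-\xi')$ and $y(t)=\pi_r(1)+\int_0^t\dot y\,d\tau$ in each inequality of $Q_r$, and clear denominators. To each resulting inequality, add a large integer multiple of
$$
\sigma(t)+\zeta(t)\le d+1+\int_0^t\sigma\,d\tau,
$$
which is the sum of the inequalities \eqref{base}. Together with \eqref{base}, this gives constraints with the stated signs. When \eqref{base} holds with equality, the new constraints are equivalent to \eqref{incl}. Since \eqref{incl} is solvable, the optimal value is $1+3d/2$, and every optimal solution yields a solution of \eqref{incl}. Hence $1\in S^{(r)}$.
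\end{proof}

\section{Conclusion}\label{concl}

For continuous-time linear programs with analytic data and a separable kernel, the description of optimal solutions by arcs is always valid, provided that the ends of the arcs may accumulate to finite order. This holds with no constraint qualification and no assumption on the existence of multipliers. Breakpoints never need to form a Cantor set, while arbitrarily high finite orders of accumulation are forced already in Tyndall's class. AKKT sequences are what permits this generality: they exist for each of the linear subproblems that we use, and an accumulation of breakpoints of high order itself supplies the bounds needed to take their limit.

Three questions are left open. The first is the exact growth of the height, for which we have a lower bound linear in the number of variables and the upper bound $m(\mu+4)^2$. The second is the case of nonseparable analytic kernels, where the memory is no longer finite-dimensional. The third is the extension to nonlinear convex constraints, since the backward comparison in Proposition \ref{key} relies on the polyhedral structure.

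\end{document}
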